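# PhaseLift with polarization masks: bounded rank suffices for the Poisson and amplitude costs, but not for least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Gallivan and Zhang proposed to solve PhaseLift over factors $Y\in\mathbb C^{n\times p}$ with a small $p>1$, and noted that no theorem guarantees success. This paper studies the question for polarization masks, which include the designed illuminations of the original PhaseLift paper. The answer depends on the cost function. For the Poisson and amplitude costs there is a $p_0$, depending only on the number of masks, such that for $p>p_0$ and noiseless data every second-order point is a global minimizer. This holds for every signal of every size. For arbitrary nonnegative data, the cost at such a point is at most $(1-p_0/p)^{-1}$ times that of the best rank-one fit. For the least-squares cost, in contrast, seven masks and a signal with zeros in its Fourier transform are constructed such that PhaseLift is exact, yet a spurious local minimizer exists for every $2\le p\le n/72$. The positive result follows from a principle that bounds the required rank by the stability of PhaseLift on local windows. The principle also gives a size-independent rank for densely scanned ptychography, under a nondegeneracy condition on the probe and for objects whose modulus is bounded above and below.

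**Keywords** Low rank optimization · Phase retrieval · PhaseLift · Spurious local minima · Poisson likelihood · Ptychography

## 1 Introduction

Phase retrieval asks for a signal $x\in\mathbb C^n$ given the intensities $b=\operatorname{diag}(Zxx^*Z^*)$. In diffraction imaging, $Z$ consists of Fourier transforms preceded by masks. PhaseLift [CESV13] replaces $xx^*$ by a Hermitian positive semidefinite matrix $X$ and minimizes a convex cost $H(X)$.

For images, $X$ is too large to store. Building on [BM03, JBAS10], Huang, Gallivan and Zhang [HGZ15] therefore solve
$$\min_{Y\in\mathbb C^{n\times p}}F_p(Y),\qquad F_p(Y)=H(YY^*).\tag{1.1}$$
Their framework admits both the Gaussian (least-squares) and the Poisson cost. They prove that a rank deficient local minimizer of $F_p$ solves the convex problem. They also observe that a small $p>1$ succeeds in all their experiments, and point out that no theorem accounts for this. The obstacle is the possible existence of spurious local minimizers of full rank.

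Later work removes this obstacle when the problem is well conditioned as a whole. Zhang [Zha22] bounds the required rank by the condition number of $H$. McRae [McR25a, McR25b] derives inequalities for second-order points of the least-squares, amplitude and Poisson costs. For sub-Gaussian measurements he obtains $p=O(\log n)$ with least squares and $p=O(1)$ with the amplitude cost. For masked Fourier data, Cai, Jin, Wu and Xia [CJWX26] prove that $O(\log n)$ random masks and $p=O(\log^5n)$ suffice for a fixed signal with high probability. Size-independent ranks are also known for some problems with a prescribed diagonal [MB24, Wu26]. In general those problems can have spurious local minimizers at rank $n/2$ [OSV22].

These results do not cover the designed illuminations of [CESV13], for which a fixed number of masks makes PhaseLift exact. Such masks compare neighboring Fourier coefficients, as in the polarization method [ABFM14, BCM14], and their global conditioning deteriorates with $n$. For example, [McR25b, Theorem 2] bounds the noiseless amplitude cost at a second-order point by $\min_{c\in\mathbb C^p}\|Z(x-Yc)\|^2/(2p-1)$. Suppose the transform of $x$ is identically one, and the transform of $Y$ has rows $(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n,0,\dots,0)$. Then the cost is $O(n^{-3})$ while the minimum is at least $n$. The bound does not exclude this $Y$ until $p$ is of order $n^4$.

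This paper proves three main results.

1. **A bounded rank suffices for every signal** (Theorem 4). For polarization masks and the Poisson or amplitude cost, a rank depending only on the number of masks removes all spurious second-order points for noiseless data. No randomness or condition on the signal is needed. For arbitrary data, every second-order point fits the data within a factor $1+O(1/p)$ of the best signal.
2. **Least squares can require a rank proportional to $n$** (Theorem 6). For seven masks of the same family and a particular signal, PhaseLift has a unique solution, but $F_p$ has a local minimizer orthogonal to the signal for all $2\le p\le n/72$. The two noise models of [HGZ15] are therefore not interchangeable.
3. **Local stability is enough** (Theorems 1–3). For the Poisson and amplitude costs, the required rank is bounded in terms of the stability of PhaseLift on overlapping windows, however many there are. This requires that the coordinate moduli are also measured, or that the energy of the signal is locally balanced. Theorem 5 applies the method to ptychography.

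Noiseless polarization data can also be inverted directly, by propagating phases. The results here concern what local optimization of (1.1) can be trusted to do. The constants are large, and the independent Gaussian and binary masks used in the experiments of [HGZ15] are not treated.

Averaging a second variation over vector fields of a sphere is a known device in the study of harmonic maps [Leu82] and synchronization [MTG18, MB24]. The treatment of the nonsmooth cost by auxiliary unit vectors follows PhaseCut [WDM15] and [McR25b]. The new steps are a reduction to an inequality for tensor squares, and a proof that this inequality can be assembled from windows even where the signal vanishes.

Sections 2 and 3 fix the notation, costs and masks. Section 4 develops the general theory and Section 5 applies it. Section 6 gives the least-squares example, and Section 7 concludes.

## 2 Notation

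The rows of $Z\in\mathbb C^{m\times n}$ are $z_k=(z_{k1},\dots,z_{kn})$ and are assumed nonzero. The rows of $Y$ are $y_i$. For an index set $W$, $Y_W$ and $x_W$ denote restrictions to the rows in $W$. The vector of row norms of $M$ is $|M|$.

The superscripts $T$ and $*$ denote the transpose and the conjugate transpose. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm. The inner product is $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$.

Given $Y$, a signal $x$ and data $b$, set
$$\alpha_k=\|z_kY\|,\qquad \xi_k=z_kx,\qquad \beta_k=\sqrt{b_k},\qquad d_k=\alpha_k-|\xi_k|,\qquad D=\Big(\sum_kd_k^2\Big)^{1/2}.$$
For $\xi\neq0$ let $\omega(\xi)=\xi/|\xi|$, and let $\omega(0)=1$.

## 3 Costs and Masks for PhaseLift

### 3.1 Cost Functions

For data $b\in\mathbb R^m$ with $b\ge0$, the Gaussian, Poisson and amplitude costs are
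$$F^G_p(Y)=\sum_k(\alpha_k^2-b_k)^2,\qquad F^P_p(Y)=\sum_k\Big(\alpha_k^2-b_k-b_k\log\frac{\alpha_k^2}{b_k}\Big),\qquad F^A_p(Y)=\sum_k(\alpha_k-\beta_k)^2.$$
A Poisson term equals $\alpha_k^2$ if $b_k=0$, and $+\infty$ if $\alpha_k=0<b_k$.

Each cost is a convex function of $YY^*$ and vanishes exactly when $|ZY|=\beta$. Up to normalization, the first two are the costs of [HGZ15] without trace penalty. The third underlies PhaseCut. Since $\log t\le t-1$,
$$F_p^A\le F_p^P.\tag{3.1}$$

**Definition 1** $Y$ is a *second-order point* of $F$ if $F(Y)<\infty$ and $F(Y+tV)\ge F(Y)-o(t^2)$ as $t\to0$, for every $V$.

Every local minimizer with finite cost is a second-order point. Where $F$ is smooth, the definition says that the gradient vanishes and the Hessian is positive semidefinite.

### 3.2 Polarization Masks

Let signals be indexed by $\Omega=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$, and let $\mathcal F$ be the unitary Fourier transform on $\Omega$. For $a\in\Omega$, let $\chi_a(t)=\exp(2\pi\sqrt{-1}\sum_ja_jt_j/n_j)$.

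Fix a nowhere vanishing mask $w$ and a set $\mathcal S\subset\Omega\setminus\{0\}$ of $q\ge1$ shifts. Let $\Theta$ be either $\{1,-\sqrt{-1}\}$, as in [CESV13], or the set of cube roots of unity, as in [ABFM14, BCM14]. The *polarization masks* are
$$w\qquad\text{and}\qquad w\cdot(1+\zeta\chi_a),\quad a\in\mathcal S,\ \zeta\in\Theta.\tag{3.2}$$
The $s$ coordinate shifts and the first choice of $\Theta$ give $2s+1$ masks.

With $\tilde x=\mathcal F\operatorname{Diag}(w)x$, the measured intensities are
$$|\tilde x_i|^2\qquad\text{and}\qquad|\tilde x_i+\zeta\tilde x_{i-a}|^2.\tag{3.3}$$
The substitution $Y\mapsto\mathcal F\operatorname{Diag}(w)Y$ is linear and invertible, so it preserves second-order points and local minimizers. All proofs about these masks use the coordinates (3.3) and omit the tilde. The *shift graph* has vertex set $\Omega$ and edges $\{i,i-a\}$, $a\in\mathcal S$.

The next lemma recalls the exactness argument of [CESV13].

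**Lemma 1** *Let $A$ have the rows $(1,0)$, $(0,1)$ and $(1,\zeta)$, $\zeta\in\Theta$. The map $R\mapsto\operatorname{diag}(ARA^*)$ is injective on $2\times2$ Hermitian matrices. If the support of $\tilde x$ is connected in the shift graph, then $|ZY|=|Zx|$ implies $YY^*=xx^*$.*

*Proof* The map determines $R_{11}$, $R_{22}$, and $\operatorname{Re}(\zeta R_{21})$ for two values of $\zeta$ that are independent over $\mathbb R$. Hence it is injective.

If $|ZY|=|Zx|$, then $YY^*$ and $xx^*$ therefore agree on the diagonal and on all edges. Thus $y_i=0$ off the support. On the support, the rows $y_i/x_i$ are unit vectors with inner product one along edges, so they coincide. ∎

If $\mathcal S$ generates $\Omega$, the support condition holds for almost every $x$. It also holds almost surely for each fixed $x\ne0$ when $w$ is a Gaussian mask.

## 4 Theoretical Results

In this section $Z$ is arbitrary. Section 4.1 introduces a constant $\tau$ attached to $Z$ and $x$. Section 4.2 bounds the required rank in terms of $\tau$. Sections 4.3 and 4.4 estimate $\tau$ from local information.

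### 4.1 The Squaring Constant

Given a row $\eta\in\mathbb C^{1\times p}$ and $\xi\in\mathbb C$, write $\eta=\alpha\,\omega(\xi)v$ with $\alpha=\|\eta\|$ and $v$ a unit row. Define the $p\times p$ matrix
$$Q(\eta,\xi)=\alpha\,\omega(\xi)\,v^Tv .$$
The transpose here carries no conjugation.

**Definition 2** A number $\tau\ge0$ is a *squaring constant* for $(Z,x)$ if for every $p$ and every $Y\in\mathbb C^{n\times p}$ there are $T_1,\dots,T_n\in\mathbb C^{p\times p}$ with
$$\sum_k\Big\|\sum_iz_{ki}T_i-Q(z_kY,\xi_k)\Big\|_F^2\le\tau^2D^2.\tag{4.1}$$

If $Y=xu$ for a unit row $u$, then $T_i=x_iu^Tu$ makes the left side zero. However, (4.1) does not require that a factor with small $D$ be close to any $xu$. This is why it can hold for badly conditioned problems.

### 4.2 Optimality of Second-Order Points

**Theorem 1** *Let $\tau$ be a squaring constant for $(Z,x)$, let $\Lambda=\max_k\|Z\|^2/\|z_k\|^2$, and let $b\ge0$ be arbitrary. Put*
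$$p_0=4\tau(\tau+1)\ \text{ if }F=F^A,\qquad p_0=4\tau^2+26\tau\Lambda+8\Lambda\ \text{ if }F=F^P.$$
*For $p>p_0$, every second-order point $Y$ of $F_p$ satisfies*
$$F_p(Y)\le(1-p_0/p)^{-1}F_1(x).\tag{4.2}$$

*Proof* It may be assumed that $F_p(Y)>F_1(x)$. The triangle inequality and (3.1) then give $D\le2F_p(Y)^{1/2}$. It suffices to prove that $p\,(F_p(Y)-F_1(x))\le p_0F_p(Y)$.

Write $\omega_k=\omega(\xi_k)$ and $z_kY=\alpha_k\omega_kv_k$ with unit rows $v_k$. Take $T_i$ as in (4.1), and define $E_k$ by
$$\bar\omega_k\sum_iz_{ki}T_i=\alpha_kv_k^Tv_k+E_k,\qquad\text{so that}\qquad\sum_k\|E_k\|_F^2\le\tau^2D^2.$$

Let $g\in\mathbb C^{1\times p}$ be a standard complex Gaussian row, with $\mathbb Eg^*g=I$ and $\mathbb Eg^Tg=0$. For a scalar $c$, a $p\times p$ matrix $M$ and a column $h$,
$$\mathbb E\|cg+\bar gM\|^2=p|c|^2+\|M\|_F^2,\qquad 2\,\mathbb E(\operatorname{Re}\bar gh)^2=\|h\|^2.\tag{4.3}$$
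For a direction $V$, put $\eta_k=\bar\omega_kz_kV$. The main test direction has rows $x_ig-\bar gT_i$, and for it
$$\eta_k=|\xi_k|\,g-\bar g\,(\alpha_kv_k^Tv_k+E_k).\tag{4.4}$$

*Amplitude cost.* Let $V$ be any direction and let $\dot v_k$ be rows with $\langle v_k,\dot v_k\rangle=0$. Let $v_k(t)$ be the normalization of $v_k+t\dot v_k$. By the triangle inequality,
$$\begin{aligned}F_p(Y+tV)&\le\sum_k\|\alpha_kv_k+t\eta_k-\beta_kv_k(t)\|^2\\&=F_p(Y)+2t\sum_k(\alpha_k-\beta_k)\langle v_k,\eta_k\rangle\\&\quad+t^2\sum_k\Big(\|\eta_k-\beta_k\dot v_k\|^2+\beta_k(\alpha_k-\beta_k)\|\dot v_k\|^2\Big)+O(t^3).\end{aligned}$$
At a second-order point, the coefficient of $t$ vanishes and that of $t^2$ is nonnegative. The choice $V=Y$ gives $\sum\alpha_k(\alpha_k-\beta_k)=0$, and hence $\sum\beta_k(\alpha_k-\beta_k)=-F_p(Y)$.

Now use (4.4) and $\dot v_k=g-\bar gv_k^Tv_k$. This is allowed because $\dot v_kv_k^*=gv_k^*-v_kg^*$ is purely imaginary. By (4.3), $\mathbb E\|\dot v_k\|^2=p+1$. Moreover,
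$$\eta_k-\beta_k\dot v_k=(|\xi_k|-\beta_k)g-\bar g\big((\alpha_k-\beta_k)v_k^Tv_k+E_k\big).$$
Taking the expectation of the coefficient of $t^2$ gives
$$(p+1)F_p(Y)\le pF_1(x)+\big(F_p(Y)^{1/2}+\tau D\big)^2.\tag{4.5}$$
The last term is at most $(1+2\tau)^2F_p(Y)$, which proves the claim.

*Poisson cost.* The cost is smooth near $Y$. Let $\rho_k=b_k/\alpha_k^2$, with $\rho_k=0$ if $b_k=0$. The first derivative along $Y$ and the second derivative along an arbitrary $V$ give
$$\sum_k(1-\rho_k)\alpha_k^2=0,\qquad\sum_k\Big((1-\rho_k)\|\eta_k\|^2+2\rho_k\langle v_k,\eta_k\rangle^2\Big)\ge0.\tag{4.6}$$

Averaging over $V=z_l^*g$ gives
$$(p-1)\sum_k\rho_k|z_kz_l^*|^2\le p\|Zz_l^*\|^2,$$
which is also a case of [McR25b, Lemma 1]. Since $p\ge2$, keeping only the term $k=l$ shows that $\rho_l\le2\Lambda$.

Next use (4.4), and let $e_k=\langle v_k^Tv_k,E_k\rangle$, so that $|e_k|\le\|E_k\|_F$. Here $\langle v_k,\eta_k\rangle=-\operatorname{Re}\big(\bar g(d_kv_k^T+E_kv_k^*)\big)$. Thus (4.3) gives
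$$\mathbb E\|\eta_k\|^2=p|\xi_k|^2+\alpha_k^2+2\alpha_ke_k+\|E_k\|_F^2,\qquad 2\,\mathbb E\langle v_k,\eta_k\rangle^2\le d_k^2+2d_ke_k+\|E_k\|_F^2.$$
Substitution in (4.6) yields
$$0\le p\sum_k(1-\rho_k)|\xi_k|^2+\sum_k\Big(\rho_kd_k^2+\|E_k\|_F^2+2e_k\big[(1-\rho_k)\alpha_k+\rho_kd_k\big]\Big).$$

By convexity in the intensities and the first equation of (4.6),
$$\sum_k(1-\rho_k)|\xi_k|^2\le F_1(x)-F_p(Y).$$
Also $(1-\rho_k)\alpha_k=(1+\sqrt{\rho_k})(\alpha_k-\beta_k)$, and $1+\sqrt{\rho_k}\le\frac52\Lambda$ because $\Lambda\ge1$. The Cauchy–Schwarz inequality and (3.1) now give
$$p\,(F_p(Y)-F_1(x))\le2\Lambda D^2+\tau^2D^2+2\tau D\Big(\tfrac52\Lambda F_p(Y)^{1/2}+2\Lambda D\Big)\le p_0F_p(Y).\qquad∎$$

### 4.3 From Windows to the Whole Problem

The map $Q$ is nonlinear. For a unit row $u$, it is approximated by
$$L_u(\eta,\xi)=\eta^Tu+u^T\eta-\xi\,u^Tu.$$
This map is complex linear in $(\eta,\xi)$, so
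$$\sum_iz_{ki}L_u(y_i,x_i)=L_u(z_kY,\xi_k).\tag{4.7}$$

The next two lemmas bound the error of the approximation and its dependence on $u$. The bounds involve only errors in norms and errors in the component along $u$. This matters because the component orthogonal to $u$ can be as large as the square root of the residual.

**Lemma 2** $\ \|L_u(\eta,\xi)-Q(\eta,\xi)\|_F\le3\big|\|\eta\|-|\xi|\big|+2|\eta u^*-\xi|$.

*Proof* With $\omega=\omega(\xi)$ and $\eta=\alpha\omega v$,
$$\bar\omega\,(L_u-Q)=-\alpha(v-u)^T(v-u)+(\alpha-|\xi|)u^Tu.\tag{4.8}$$
The first term has norm
$$\alpha\|v-u\|^2=2\big(\alpha-\operatorname{Re}\bar\omega\eta u^*\big)\le2\big|\alpha-|\xi|\big|+2|\eta u^*-\xi|.\qquad∎$$

For an index set $B$, put $h_B=\big|\|Y_B\|_F-\|x_B\|\big|$.

**Lemma 3** *Let $u_B$ minimize $\|Y_B-x_Bu\|_F$ over unit rows $u$. For every unit row $u$,*
$$\Big(\sum_{i\in B}\|L_{u_B}(y_i,x_i)-L_u(y_i,x_i)\|_F^2\Big)^{1/2}\le10\big(h_B+\|Y_Bu^*-x_B\|\big).$$

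*Proof* Let $e=\|Y_B-x_Bu\|_F$, $c=\|x_B\|$ and $\mu=h_B+\|Y_Bu^*-x_B\|$. With $\varepsilon_i=y_i-x_i(u_B+u)/2$, the $i$-th difference equals
$$\varepsilon_i^T(u_B-u)+(u_B-u)^T\varepsilon_i.$$
By the choice of $u_B$, one has $\sum\|\varepsilon_i\|^2\le e^2$ and $c\|u_B-u\|\le2e$. The left side of the claim is therefore at most $4e$, and at most $4e^2/c$ if $c>0$. Furthermore,
$$e^2=\|Y_B\|_F^2-c^2+2\langle x_B,x_B-Y_Bu^*\rangle\le\mu^2+2c\mu.$$
If $c\le2\mu$, then $4e\le4\sqrt5\,\mu\le10\mu$. If $c>2\mu$, then $4e^2/c\le10\mu$. ∎

Lemma 3 needs no lower bound on $\|x_B\|$. This is what permits arbitrary signals.

Partition $\{1,\dots,n\}$ into *cells* $B$, and partition the rows of $Z$ into groups. Let the rows of group $j$ be supported in a *window* $W_j$ that is a union of cells. Let $Z_j$ be the submatrix with these rows and the columns $W_j$. Windows may overlap arbitrarily. Define the local errors
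$$\delta_j^2=\min_{\|u\|=1}\|Y_{W_j}u^*-x_{W_j}\|^2+\sum_{B\subset W_j}h_B^2.$$
Each window is aligned with $x$ by its own $u$.

**Theorem 2** *Suppose that for every $p$ and every $Y\in\mathbb C^{n\times p}$,*
$$\sum_j\|Z_j\|^2\delta_j^2\le\sigma^2D^2.\tag{4.9}$$
*Then $\tau=3+17\sigma$ is a squaring constant for $(Z,x)$.*

*Proof* For $i$ in the cell $B$, set $T_i=L_{u_B}(y_i,x_i)$. Let $u_j$ attain the minimum in $\delta_j$. For a row $k$ of group $j$, (4.7) gives
$$\sum_iz_{ki}T_i-Q(z_kY,\xi_k)=\sum_{i\in W_j}z_{ki}\big(T_i-L_{u_j}(y_i,x_i)\big)+(L_{u_j}-Q)(z_kY,\xi_k).$$

Take the $\ell_2$ norm over the rows of the group. By Lemma 3, applied to each cell of $W_j$, the first term contributes at most $10\sqrt2\,\|Z_j\|\delta_j$. By Lemma 2, the second contributes at most
$$3\Big(\sum_{k\text{ in group }j}d_k^2\Big)^{1/2}+2\|Z_j\|\delta_j.$$
Taking the $\ell_2$ norm over $j$ gives the bound $3D+(2+10\sqrt2)\sigma D$. ∎

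### 4.4 Windows on Which PhaseLift Is Stable

**Definition 3** A matrix $A$ is *$K$-stable at* $x$ if for all $X\succeq0$,
$$\|A\|^2\,\|X-xx^*\|_*\le K\,\|\operatorname{diag}(A(X-xx^*)A^*)\|_1.$$

This is the usual kind of $\ell_1$ stability inequality for PhaseLift; compare [CL14]. With $R=YY^*-xx^*$ and $\nu=\|Y\|_F+\|x\|$, the Cauchy–Schwarz inequality shows that it implies
$$\|A\|\,\|R\|_*\le K\nu\,\big\||AY|-|Ax|\big\|.\tag{4.10}$$

**Lemma 4** *Let $\nu>0$. Then*
$$\min_{\|u\|=1}\|Yu^*-x\|\le10\|R\|_*/\nu.$$
*If moreover $\gamma\ge1$ and $\|x\|\le\gamma\|x_B\|$ for all cells $B$, then*
$$\Big(\sum_Bh_B^2\Big)^{1/2}\le10\gamma\|R\|_*/\nu.$$

*Proof* Both quantities are at most $\nu$. If $\|x\|^2<2\|R\|_*$, then $\|Y\|_F^2\le3\|R\|_*$ and $\nu^2\le10\|R\|_*$, which suffices.

Otherwise $\epsilon=\|R\|_*/\|x\|^2\le1/2$ and $\nu\le3\|x\|$. The row $v=x^*Y/\|x\|^2$ satisfies
$$Yv^*=x+Rx/\|x\|^2,\qquad\big|\|v\|^2-1\big|\le\epsilon.$$
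Thus $u=v/\|v\|$ gives $\|Yu^*-x\|\le2\sqrt2\,\epsilon\|x\|\le10\|R\|_*/\nu$. Finally,
$$\sum_Bh_B\le\sum_B\frac{|\sum_{i\in B}R_{ii}|}{\|x_B\|}\le\frac{\gamma\|R\|_*}{\|x\|}\le\frac{3\gamma\|R\|_*}\nu.\qquad∎$$

**Theorem 3** *Inequality (4.9) holds in each of the following cases.*

*(a) Each $Z_j$ is $K$-stable at $x_{W_j}$, and there is a $\gamma\ge1$ with $\|x_{W_j}\|\le\gamma\|x_B\|$ whenever $B\subset W_j$. Here $\sigma^2=200K^2\gamma^2$.*

*(b) $Z$ consists of $I_n$ and further groups $Z_j$ with $\|Z_j\|\le\kappa$. Each index lies in at most $r\ge1$ of their windows, and each $A_j=\binom{I}{Z_j}$ is $K$-stable at $x_{W_j}$. Here $\sigma^2=2+r(100K^2+\kappa^2)$, with no further condition on $x$.*

*Proof* (a) Apply Lemma 4 and (4.10) on each window, and add the results.

(b) Use single indices as cells, and treat each row of $I_n$ as a group of its own. These groups contribute at most $2\sum_ih_{\{i\}}^2\le2D^2$.

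Let $D_j=\||A_jY_{W_j}|-|A_jx_{W_j}|\|$. Then $\sum_{i\in W_j}h_{\{i\}}^2\le D_j^2$. The first part of Lemma 4 and (4.10) give
$$\|Z_j\|^2\delta_j^2\le(100K^2+\kappa^2)D_j^2.$$
Since $\sum_jD_j^2\le rD^2$, the claim follows. ∎

Neither bound depends on the number of windows or on the stability of the complete problem.

## 5 Phase Retrieval at Bounded Rank

### 5.1 Polarization Masks

**Theorem 4** *There is an absolute constant $C$ with the following property. Use the masks (3.2) with $q$ shifts, on a grid of any size and dimension. Let $F=F^A$ and $p_0=Cq$, or let $F=F^P$ and $p_0=Cq^{3/2}$. For all data $b\ge0$ and all $p>p_0$, every second-order point $Y$ of $F_p$ satisfies*
$$F_p(Y)\le(1-p_0/p)^{-1}\inf_{x\in\mathbb C^n}F_1(x).$$
*In particular, if $b$ is the noiseless data of any signal $x$, then $F_p(Y)=0$. If in addition the support of $\tilde x$ is connected in the shift graph, then $YY^*=xx^*$.*

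*Proof* In the coordinates (3.3), $Z$ consists of $I_n$ and one group for each pair $(i,a)$, with window $\{i,i-a\}$. Each group has squared norm at most $6$, and each index lies in $2q$ windows. Hence $\Lambda\le1+12q$.

Every $A_j$ is the matrix $A$ of Lemma 1. Its lifted map is injective, so $A$ is $K$-stable at every vector, with an absolute $K$. Theorems 3(b) and 2 give one squaring constant $\tau=O(\sqrt q)$ that is valid for all $x$. Theorem 1 and Lemma 1 complete the proof. ∎

Appendix A gives an explicit squaring constant for the cube-root masks.

### 5.2 Ptychography

Let a probe $\varphi$ be supported in $J=\{0,\dots,r-1\}^s$, where $2\le r\le\min_jn_j$. The probe is moved to every position $t\in\Omega$, with periodic boundary conditions. The data are the intensities of
$$\xi_{t,k}=\sum_{i\in J}\varphi_ix_{t+i}\exp\Big(-\frac{2\pi\sqrt{-1}\,k\cdot i}{2r-1}\Big),\qquad k\in\mathbb Z_{2r-1}^s.$$

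Call a lag $\ell\in\mathbb Z^s$ *visible* if
$$c_\ell(\vartheta)=\sum_i\varphi_{i+\ell}\bar\varphi_i\exp(\sqrt{-1}\,\vartheta\cdot i)$$
has no zero on $\mathbb R^s$. Call $\varphi$ *admissible* if $0$ is visible and the visible lags generate $\mathbb Z^s$. Nonvanishing conditions of this type are standard in Wigner deconvolution [RB92, BEB18].

Admissibility is an open condition. It holds, with arbitrary phases, when $|\varphi|$ is a product of $s$ generic positive profiles. Indeed, $c_0$ is then a product of generic real polynomials, which have no roots on the unit circle. For $\ell=(r-1,\dots,r-1)$, $c_\ell$ has a single term. Lowering one coordinate of this lag by one gives two terms of different moduli.

**Theorem 5** *Let $\varphi$ be admissible and $0<\mu\le1$. There is a $p_0=p_0(\varphi,\mu)$, independent of $\Omega$, with the following property. Let $F\in\{F^A,F^P\}$, $b\ge0$ and $p>p_0$. Every second-order point $Y$ of $F_p$ satisfies (4.2) for every $x$ with $\mu\le|x_i|\le1$ for all $i$. If $b$ is the noiseless data of such an $x$, then $YY^*=xx^*$.*

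*Proof* Constants $C$ below depend only on $\varphi$ and $\mu$. Since $Z^*Z=(2r-1)^s\|\varphi\|^2I$, one has $\Lambda=(2r-1)^s$. Use single indices as cells and the windows $W_t=t+J$. Let $R=YY^*-xx^*$ and $D_t^2=\sum_kd_{t,k}^2$. Then
$$\psi(t):=\sum_k\big|\alpha_{t,k}^2-|\xi_{t,k}|^2\big|\le CD_t+D_t^2.$$
Call a function on $\Omega$ *controlled* if its modulus is bounded pointwise by a convolution $\kappa*\psi$, with $\kappa\ge0$ and $\|\kappa\|_1\le C$. Sums and translates of controlled functions are controlled.

Fourier inversion in $k$ gives
$$\Big|\sum_i\varphi_{i+\ell}\bar\varphi_iR_{t+i+\ell,\,t+i}\Big|\le\psi(t).$$
If $\ell$ is visible, then $1/c_\ell$ is smooth. Its Fourier coefficients are summable and invert this convolution. Hence $t\mapsto R_{t+\ell,t}$ is controlled.

Put $\hat y_i=y_i/x_i$ and $P_{ij}=R_{ij}/(x_i\bar x_j)=\hat y_i\hat y_j^*-1$. The identities
$$P_{ik}=P_{ij}+P_{jk}-P_{jj}+(\hat y_i-\hat y_j)(\hat y_k-\hat y_j)^*,\qquad\|\hat y_i-\hat y_j\|^2=P_{ii}+P_{jj}-2\operatorname{Re}P_{ij}$$
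imply
$$|P_{ik}|\le2\big(|P_{ij}|+|P_{jk}|+|P_{ii}|+|P_{jj}|+|P_{kk}|\big).$$
So control passes to sums of lags. By Hermitian symmetry it passes to negatives. Each of the finitely many lags in $J-J$ is therefore controlled. So is the nuclear norm $\epsilon_t$ of the principal submatrix of $R$ on $W_t$.

It follows that $\epsilon_t\le f_t+g_t$, with $f,g\ge0$, $\sum f_t^2\le CD^2$ and $\sum g_t\le CD^2$. On a window, $\nu\ge\mu$ and $\nu^2\ge\epsilon_t$. Lemma 4 thus gives
$$\delta_t^2\le C\min(\epsilon_t^2,\epsilon_t)\le C(4f_t^2+2g_t).$$
Summation proves (4.9) with $\sigma\le C$, and Theorems 2 and 1 apply.

For noiseless data they give $D=0$. Then $P$ vanishes on every window, so neighboring rows $\hat y_i$ are equal unit vectors, and $YY^*=xx^*$. ∎

### 5.3 Global Convergence and the Need for $p>1$

**Corollary 1** *In the setting of Theorem 4 or 5, let the data be noiseless and $p>p_0$. From almost every initial point, the gradient flow of $F_p^P$ converges to a global minimizer.*

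*Proof* The cost is real analytic on the open set where it is finite, and this set has full measure. Its sublevel sets are compact, by (3.1) and the injectivity of $Z$. Every trajectory therefore converges to a critical point [Loj84].

The time-one map of the flow is a local diffeomorphism, with derivative $\exp(-\operatorname{Hess}F_p^P)$ at critical points. For a local diffeomorphism, the points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one form a null set [LPP+19]. Almost every limit is thus a second-order point, and has cost zero. ∎

Some overparameterization is necessary, because of twisted states like those of oscillator rings [WSG06].

**Proposition 1** *Let $\Omega=\mathbb Z_n$, $\mathcal S=\{1\}$ and $\tilde x\equiv1$, with noiseless data. For large $n$, both $F_1^A$ and $F_1^P$ have a local minimizer that is not global.*

*Proof* The data are positive, and $y_j=\exp(2\pi\sqrt{-1}j/n)$ has cost $O(1/n)$. On the corresponding compact sublevel set, Lemma 1 gives $y_{j+1}\bar y_j=1+O(n^{-1/2})$. The winding number $\frac1{2\pi}\sum_j\arg(y_{j+1}\bar y_j)$ is therefore locally constant on this set. A minimizer over the part with winding number one is a local minimizer. Global minimizers have winding number zero. ∎

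## 6 Least Squares Can Require Linear Rank

At a zero measurement, the Poisson and amplitude costs grow linearly in the predicted intensity, whereas the Gaussian cost grows quadratically. The Gaussian cost therefore tolerates nonzero rows of $Y$ where the signal vanishes. In the following construction these rows point in many different directions, and together they block every descent direction.

**Theorem 6** *Let $N\ge72$ be a multiple of $4$, $\Omega=\mathbb Z_N\times\mathbb Z_2$ and $n=2N$. Use the seven masks (3.2) with $w\equiv1$, $\mathcal S=\{(1,0),(N/4,1)\}$ and the cube roots of unity. There is a signal $x\neq0$ whose noiseless data have the following properties.*

1. *The only positive semidefinite matrix that fits the data is $xx^*$.*
2. *For every $2\le p\le n/72$, $F_p^G$ has a local minimizer $Y$ of rank $p$ with $F_p^G(Y)>0$ and $Y^*x=0$.*

*Proof* The change to the coordinates (3.3) is unitary. Put $M=N/2$ and $\theta=2\pi/N$, and note that $M$ is even.

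Denote the vertex $(j,0)$ by $j$, and the vertex $(j+N/4,1)$ by $j'$. The shift graph is simple and $4$-regular. It consists of the two $N$-cycles $(j)$ and $(j')$, together with edges from $j'$ to $j$ and to $j+M$.

*Expansion of the cost.* Summing over the cube roots gives $H(X)=\mathcal Q(R)$, where $R=X-xx^*$ and
$$\mathcal Q(R)=\sum_iR_{ii}^2+\sum_{\text{edges }\{i,k\}}\big(3(R_{ii}+R_{kk})^2+6|R_{ik}|^2\big).$$
Consequently
$$H(X+\Delta)=H(X)+2\langle S,\Delta\rangle+\mathcal Q(\Delta),\tag{6.1}$$
where $S_{ii}=13R_{ii}+3\sum_{k\sim i}R_{kk}$, $S_{ik}=3R_{ik}$ on edges, and all other entries of $S$ vanish.

*The signal.* By the intermediate value theorem there is a $t\in(0,5/23)$ with
$$\sqrt{(221+13t)(5-23t)}=\sqrt{1105}\Big(\cos\theta+\frac t{6\cos\theta}\Big).$$
Set $x_j=\sqrt{221+13t}$ for even $j$, $x_j=\sqrt{5-23t}$ for odd $j$, and $x_{j'}=0$. The support is a cycle, so Lemma 1 proves the first statement.

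*The factor.* Define the rows
$$a_j=(\cos j\theta,\sin j\theta,0,\dots,0),\qquad a_j^\perp=(-\sin j\theta,\cos j\theta,0,\dots,0).$$
For even $j$ with $0\le j<M$, let $u_j=a_j^\perp$. If $p\ge3$, let $u_M,u_{M+2},\dots,u_{N-2}$ run cyclically through the coordinate rows $e_3,\dots,e_p$. If $p=2$, let $u_{j+M}=u_j$.

With $\lambda_j=\sqrt{221}$ for even $j$ and $\lambda_j=\sqrt5$ for odd $j$, set
$$y_j=\lambda_ja_j,\qquad y_{j'}=\begin{cases}\sqrt{6t}\,u_j,&j\text{ even},\\0,&j\text{ odd}.\end{cases}$$
Then $Y$ has rank $p$. Since $\lambda_jx_j$ has period two, $Y^*x=0$.

For $X=YY^*$, the diagonal entries of $R$ and $S$ are as follows.

| vertex | $j$, even | $j$, odd | $j'$, $j$ even | $j'$, $j$ odd |
|---|---|---|---|---|
| $R$ | $-13t$ | $23t$ | $6t$ | $0$ |
| $S$ | $5t$ | $221t$ | $0$ | $174t$ |

In particular $H(X)>0$. The matrices $X$, $R$ and $S$ vanish on every edge that meets a primed vertex. On the remaining edges, the choice of $t$ gives $S_{j,j+1}=-\sqrt{1105}\,t/(2\cos\theta)$.

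*Reduction to a quadratic form.* Let $\hat Y\in\mathbb C^{n\times p}$ be arbitrary. Write $\hat y_j=\lambda_jv_j$, and $\hat y_{j'}=\sqrt{6t}\,\hat u_j$ for even $j$. For $L\in\{M,N\}$ put
$$\mathcal E_L(v)=\sum_{j=0}^{L-1}\big(2\cos\theta\,\|v_j\|^2-2\langle v_j,v_{j+1}\rangle\big).$$
The entries of $S$ give
$$2\langle S,\hat Y\hat Y^*\rangle\ge\frac{1105\,t}{\cos\theta}\,\mathcal E_N(v),\qquad\langle S,X\rangle=0.$$

The form $\mathcal E_N$ has eigenvalue $2\cos\theta-2\cos k\theta$ on the $k$-th harmonic. This is nonnegative for odd $k$. The even harmonics of $v$ form the $M$-periodic sequence $f_j=(v_j+v_{j+M})/2$. Hence $\mathcal E_N(v)\ge2\mathcal E_M(f)$.

Let $\Delta=\hat Y\hat Y^*-X$. For even $j$, the edges $\{j',j\}$ and $\{j',j+M\}$ contribute to $\mathcal Q(\Delta)$ at least
$$6\cdot221\cdot6t\,\big(|v_j\hat u_j^*|^2+|v_{j+M}\hat u_j^*|^2\big)\ge15912\,t\,|f_j\hat u_j^*|^2.$$
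Since $15912\cos\theta\ge7\cdot2210$, equation (6.1) gives
$$F_p^G(\hat Y)-F_p^G(Y)\ge\frac{2210\,t}{\cos\theta}\,\mathcal G_{\hat u}(f),\qquad\mathcal G_{\hat u}(f)=\mathcal E_M(f)+7\sum_{\substack{0\le j<N\\j\text{ even}}}|f_j\hat u_j^*|^2.\tag{6.2}$$

It remains to show that $\mathcal G_u$ is positive definite on $M$-periodic sequences. The same then holds for all $\hat u$ near $u$, and (6.2) shows that $Y$ is a local minimizer.

*Positivity.* Let $\nabla$ denote the forward difference, with norms taken over one period. If a nonempty set $\mathcal P\subset\mathbb Z_M$ has cyclic gaps at most $L$, then every scalar $M$-periodic sequence $\phi$ satisfies
$$\|\phi\|^2\le2L\sum_{j\in\mathcal P}|\phi_j|^2+2L^2\|\nabla\phi\|^2.\tag{6.3}$$
This follows by comparing each $\phi_j$ with the value at the preceding point of $\mathcal P$.

The form $\mathcal G_u$ splits into one part for each of the coordinates $3,\dots,p$, and one part for the first two coordinates.

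A coordinate $\phi$ among $3,\dots,p$ is penalized on a set $\mathcal P$ with gaps at most $L=4p\le N/9$. Its part of $\mathcal G_u$ is at least
$$\|\nabla\phi\|^2-\theta^2\|\phi\|^2+7\sum_{j\in\mathcal P}|\phi_j|^2.$$
Since $2L^2\theta^2\le8\pi^2/81<1$, this is positive definite by (6.3).

Write the first two coordinates as $c_ja_j+\phi_ja_j^\perp$. The complex sequences $c$ and $\phi$ change sign under $j\mapsto j+M$. Their contribution to $\mathcal E_M$ is
$$\cos\theta\,\big(\|\nabla c\|^2+\|\nabla\phi\|^2\big)-2\sin\theta\,\operatorname{Re}\sum_{j=0}^{M-1}\bar\phi_j(c_{j+1}-c_{j-1}).$$
The last term has modulus at most $\frac12\|\nabla c\|^2+8\theta^2\|\phi\|^2$. Apply (6.3) to $|\phi|$, with $\mathcal P$ the even indices and $L=2$. This part of $\mathcal G_u$ is then at least
$$\big(\cos\theta-\tfrac12\big)\|\nabla c\|^2+(\cos\theta-64\theta^2)\|\nabla\phi\|^2+(7-32\theta^2)\sum_{j\in\mathcal P}|\phi_j|^2.$$
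All three coefficients are positive because $\theta\le\pi/36$. The expression can vanish only if $c$ and $\phi$ are constant, and the sign change then forces both to be zero. ∎

The minimizer has full rank, so it is also a local minimizer on the quotient manifold of [HGZ15], and their rank deficiency criterion does not apply to it. For the same masks and signal, Theorem 4 shows that above an absolute rank every second-order point of the Poisson or amplitude cost satisfies $YY^*=xx^*$.

## 7 Conclusion

For polarization masks, the rank needed to solve PhaseLift by local optimization depends on the cost. With the Poisson and amplitude costs, a rank independent of the signal and of its size excludes spurious second-order points for noiseless data. For arbitrary data it gives a fit nearly as good as that of the best signal. With least squares, a guarantee for all signals can require a rank proportional to $n$.

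The example in Theorem 6 uses exact zeros of the Fourier transform, and nothing is claimed here about least squares for generic signals. The smallest valid $p_0$ in Theorem 4 remains open, as do convergence rates and the effect of dynamic rank reduction.

## References

[ABFM14] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon. Phase retrieval with polarization. *SIAM J. Imaging Sci.*, 7(1), 2014.

[BCM14] A. S. Bandeira, Y. Chen, and D. G. Mixon. Phase retrieval from power spectra of masked signals. *Information and Inference*, 3(2), 2014.

[BEB18] T. Bendory, Y. C. Eldar, and N. Boumal. Non-convex phase retrieval from STFT measurements. *IEEE Trans. Inform. Theory*, 64(1), 2018.

[BM03] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95(2), 2003.

[CESV13] E. J. Candès, Y. C. Eldar, T. Strohmer, and V. Voroninski. Phase retrieval via matrix completion. *SIAM J. Imaging Sci.*, 6(1), 2013.

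[CJWX26] J.-F. Cai, Z. Jin, T. Wu, and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825, 2026.

[CL14] E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.*, 14, 2014.

[HGZ15] W. Huang, K. A. Gallivan, and X. Zhang. Solving PhaseLift by low-rank Riemannian optimization methods for complex semidefinite constraints. Tech. report FSU 15-03.

[JBAS10] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20(5), 2010.

[Leu82] P.-F. Leung. On the stability of harmonic maps. In *Harmonic Maps*, Lecture Notes in Math. 949. Springer, 1982.

[Loj84] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

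[LPP+19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

[MB24] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 34, 2024.

[McR25a] A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.

[McR25b] A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045, 2025.

[MTG18] J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 63(6), 2018.

[OSV22] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. *NeurIPS*, 2022.

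[RB92] J. M. Rodenburg and R. H. T. Bates. The theory of super-resolution electron microscopy via Wigner-distribution deconvolution. *Phil. Trans. R. Soc. A*, 339, 1992.

[WDM15] I. Waldspurger, A. d'Aspremont, and S. Mallat. Phase recovery, MaxCut and complex semidefinite programming. *Math. Program.*, 149, 2015.

[WSG06] D. A. Wiley, S. H. Strogatz, and M. Girvan. The size of the sync basin. *Chaos*, 16, 2006.

[Wu26] H. Wu. Simple cuts, simple landscape: dimension-free rank bounds for Burer–Monteiro factorizations via rank-width. arXiv:2610.40872, 2026.

[Zha22] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

## A An Explicit Constant for the Cube-Root Masks

**Proposition 2** *For the masks (3.2) with the cube roots of unity, $\tau=\sqrt{348q+361}$ is a squaring constant for every signal.*

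*Proof* Take $T_i=Q(y_i,x_i)$, so that the rows of $I_n$ contribute nothing to (4.1). Put $h_i=\big|\|y_i\|-|x_i|\big|$ and $\nu_i=\|y_i\|+|x_i|$.

Consider one group of three rows. Label its two indices $1,2$ so that $\nu_1\ge\nu_2$, and let $D_e^2$ be the sum of its three $d_k^2$. The case $\nu_1=0$ is trivial. Otherwise choose a unit row $u$ with $y_1=\|y_1\|\omega(x_1)u$. Then $|y_1u^*-x_1|=h_1$, and (4.8) gives $\|(L_u-Q)(y_1,x_1)\|_F=h_1$.

Let $R=YY^*-xx^*$. The polarization identity gives
$$3|R_{21}|\le\sum_k|d_k|(\alpha_k+|\xi_k|)\le2\sqrt3\,\nu_1D_e.$$
Also,
$$\nu_1(y_2u^*-x_2)=2\omega(x_1)R_{21}-(\|y_1\|-|x_1|)(y_2u^*+x_2).$$
Hence $f:=|y_2u^*-x_2|\le h_1+4D_e/\sqrt3$.

By (4.7) and Lemma 2, the error in row $k$ is at most
$$h_1+(3h_2+2f)+\big(3|d_k|+2(h_1+f)\big).$$
Its $\ell_2$ norm over the group is at most $\sqrt3(7h_1+3h_2)+19D_e$. Now $3(7h_1+3h_2)^2\le174(h_1^2+h_2^2)$, and each index lies in $2q$ groups. The total error is therefore at most
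$$\sqrt{348q}\,\Big(\sum_ih_i^2\Big)^{1/2}+19\Big(\sum_eD_e^2\Big)^{1/2}\le\sqrt{348q+361}\;D.\qquad∎$$

For noiseless data $D^2=F_p^A(Y)$, so (4.5) shows that $p>\tau(\tau+2)$ suffices for the amplitude cost. With the seven masks of Theorem 6, this gives $p\ge1123$ for every $n$ and every signal.
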